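# UNBIASED REVERSE ACCUMULATION FOR SPARSE ATTRACTIVE FIXED POINTS IN THE MAXIMUM NORM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the gradient $r\,\nabla_u y_*$ of the fixed point of an iteration $y:=\Phi(y,u)$, for a given row vector $r$. We assume that $\Phi$ contracts $y$ by a factor $\tau<1$ in a weighted maximum norm, that $\Phi'$ is Lipschitz, and that each component of $\Phi$ reads at most $\Delta$ components of $y$. Cost is the expected number of evaluations of single components with their gradients. Error is the root mean square error in the worst fixed direction.

We give a randomized form of reverse accumulation which is exactly unbiased, and whose cost depends on the dimension of neither $y$ nor $u$. Once Christianson's algorithm has brought $y$ within a fixed distance of $y_*$, a further $n$ evaluations divide its error estimate by $\sqrt n$, up to a constant. With no preliminary iteration, and with $k$ nonzero entries in $r$, $N$ evaluations give error of order $N^{-1/2}\min(1,k/N)^{1/\nu}$ up to logarithmic factors, where $\nu=\log\Delta/\log(1/\tau)$.

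This rate is optimal up to those factors, and every deterministic method loses a factor $N^{1/2}$.

## 1. Introduction.

Reverse accumulation computes a gradient at a cost which does not grow with the number $p$ of independent variables. Christianson [5] extended this to functions defined by an attractive fixed point $y_*=\Phi(y_*,u)\in R^q$. His main result [5, Theorem 2.3] is that the adjoint iteration $\zeta:=r+\zeta\Phi_y$ converges at the same rate $\tau$ as the forward iteration. Stopping the two iterations leaves two truncation errors, bounded in [5, Lemma 5.1]. Accuracy $\xi$ takes about $\log(1/\xi)/\log(1/\tau)$ sweeps in each direction, and each sweep visits all $q$ components of $\Phi$.

Later work has refined these estimates [7][10] and extended them to nonsmooth maps [4][11]. Randomizing the number of iterations removes truncation bias [3], and the reverse pass through a finite graph can be sampled [18]. All these methods still evaluate the whole state vector.

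Our purpose is to remove both the truncation bias and the dependence on $q$. We use the hypotheses of [5], in the weighted maximum norm allowed there, and add only that each component of $\Phi$ reads at most $\Delta$ state variables. The main result is Theorem 4.3.

For *linear* systems, the closest earlier work begins with the random walk method of von Neumann and Ulam [8] and Halton's use of it to correct an approximate solution [13]. Sublinear algorithms for sparse systems are studied in [1]. Weare and Webber [21] obtain dimension-independent rates faster than $N^{-1/2}$, including rates of our form for PageRank. We claim no novelty for the rate in the linear case. The difficulty here is that the coefficients $\Phi'(y_*,u)$ of the adjoint equation are unknown, being Lipschitz functions of a fixed point which we cannot afford to compute.

For *nonlinear* equations, the device of linearizing and then sampling the linear part is due to Grill et al. [12]. They estimate values of smooth Bellman equations at cost $\tilde O(\xi^{-4})$. Dam [6] reaches $\tilde O(\xi^{-3})$ with more smoothness, and [17] gives polynomial bounds for general action spaces. These papers allow noisy evaluations, which we do not, and they treat values rather than gradients. Syed and Wang [20] construct unbiased estimators for nested expectations of fixed depth, but do not obtain finite variance when the outer functions are only Lipschitz.

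Our tools are splitting and roulette [14], and the randomized form [16][19] of multilevel Monte Carlo [9]. The point of the construction is that sparsity lets us estimate the state at a rate *strictly faster* than $n^{-1/2}$. At such a rate any Lipschitz function of the state has an unbiased estimator of finite variance and finite expected cost. We use this once for the nonlinear remainder of $\Phi$, which establishes the fast rate recursively, and again for $\Phi'$, which gives the gradient.

In section 2 we set out the assumptions and three sampling lemmas. Section 3 gives the algorithm and section 4 its error analysis. In section 5 we determine how many full sweeps are needed, and show that they can be omitted. Section 6 contains lower bounds, and the final section summarizes the results and their limits.

## 2. Sampling the Fixed Point Equation.

After rescaling the variables we may take all weights in the norm to be one. Thus $\|\cdot\|$ is the maximum norm for columns, the sum of absolute values for rows, and the largest row norm for matrices. For a row $g$ and $0<\gamma\le1$ put $|g|_\gamma=(\sum_j|g_j|^\gamma)^{1/\gamma}$. The parameter $u\in R^p$ is fixed and usually suppressed. Arithmetic and random sampling are taken to be exact.

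**Definition 2.1** Let $Y\subset R^q$ be a known closed box with sides at most $R$. Let $0<\tau<1$ and $\Delta\ge2$. We call $\Phi$ a *sparse constructor* if it is continuously differentiable near $Y\times\{u\}$ and:

(a) $\Phi(y_*,u)=y_*$ for some $y_*\in Y$;

(b) $\|\Phi_y\|\le\tau$ and $\|\Phi_u\|\le\kappa$ on $Y$;

(c) $\Phi'=(\Phi_y,\Phi_u)$ is Lipschitz in $y$ on $Y$, with constant $C$;

(d) each component $\Phi_i$ depends on $y$ only through the $y_j$ with $j\in S_i$, where $|S_i|\le\Delta$.

Conditions (a)–(c) hold for any well behaved constructor in the sense of [5, Definition 2.1] for this norm, on any box inside its domain which contains $y_*$. The dependence on $u$ need not be sparse.

Write $(A,B)=\Phi'(y_*)$. By the implicit function theorem, $J=\nabla_u y_*$ satisfies $J=AJ+B$. We put

$$H=\frac1{1-\tau},\qquad G=1+\kappa H,\qquad \nu=\frac{\log\Delta}{\log(1/\tau)},\qquad \alpha_*=\frac12+\frac1\nu ,$$

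so that $\max(1,\|J\|)\le G$.

An *evaluation* computes one component $\Phi_i$ and its gradient $\Phi_i'$ at given values of the $y_j$, $j\in S_i$. The sets $S_i$ are available on request. A full sweep is $q$ evaluations.

The *error* of a random row $Z$ as an estimate of a row $x$ is

$$\sup_{\|w\|\le1}\big(E\,|(Z-x)w|^2\big)^{1/2}.$$

For scalars this is the root mean square error. For deterministic $Z$ it is $\|Z-x\|$, the quantity bounded in [5]. Averaging over random sign vectors $w$ shows that it dominates the root mean square Euclidean error.

Fix $\alpha$ with $1/2<\alpha<\alpha_*$, and define

$$\omega=\alpha-\tfrac12,\qquad \lambda=\Delta^\omega\tau<1,\qquad \theta=\tfrac12\big(1-\lambda^{1/(2\alpha)}\big),\qquad n_0=4/\theta,$$

$$h(n)=\frac{(n_0/n)^\alpha}{\sqrt{2\omega}},\qquad T=\frac1{1-2^{-\omega}},\qquad M=2(4\Delta T)^{1+\omega}.$$

Note that

$$h\big((1-2\theta)n\big)=\lambda^{-1/2}h(n),\qquad h(\theta n)=\theta^{-\alpha}h(n).\tag{2.1}$$

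**Definition 2.2** Let $x_1,\dots,x_q$ be scalars or rows. An *estimator of scale $s$* for them is a procedure $X(j,n)$, defined for each $j$ and each real *budget* $n>0$. It must terminate almost surely, have mean $x_j$ and error at most $s\,h(n)$, and use at most $n$ evaluations on average. Different calls use independent random numbers.

**Lemma 2.3** Let $a\ge1/2$ and $\gamma=1/(a+1/2)$. Suppose $X(j,n)$ has mean $x_j$ and error at most $\sigma n^{-a}$ for all $j,n$. For a row $g$ define

$$split_a(g,X,n)=\sum_{j:\,g_j\ne0}g_j\,X(j,n_j),\qquad n_j=n\,\frac{|g_j|^\gamma}{\sum_l|g_l|^\gamma}.$$

This has mean $\sum_j g_jx_j$, total budget at most $n$, and error at most $|g|_\gamma\,\sigma n^{-a}$. If $g$ has at most $k$ nonzero entries then $|g|_\gamma\le k^{a-1/2}\|g\|$.

*Proof:* In each direction the variances add. Since $2-2a\gamma=\gamma$, their sum is at most

$$\sigma^2\sum_j g_j^2n_j^{-2a}=\sigma^2n^{-2a}\Big(\sum_j|g_j|^\gamma\Big)^{2a+1}=\sigma^2n^{-2a}|g|_\gamma^2 .$$

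The last assertion is Hölder's inequality. QED.

We write $split$ for $split_\alpha$.

**Lemma 2.4** Suppose $X(j,n)$ meets the requirements of Definition 2.2 for $n\ge n_0$, and $\|x_j\|\le s$ for all $j$. For $n<n_0$ put $t=n_0/n$, and let $X(j,n)$ be $t\,X(j,n_0)$ with probability $1/t$ and zero otherwise. Then $X$ is an estimator of scale $s$. Moreover, for all $n>0$ its error is at most $s\,(1+1/(2\omega))^{1/2}(n_0/n)^{1/2}$.

*Proof:* Let $n<n_0$. The mean and expected cost are as required. The variance in any direction is at most

$$s^2\Big(\frac t{2\omega}+t-1\Big).$$

Now $t^{2\omega}\ge1+2\omega\log t\ge1+2\omega(1-1/t)$. So the variance is at most $s^2t^{1+2\omega}/(2\omega)=s^2h(n)^2$. The last assertion follows from the display when $n<n_0$, and from $\alpha>1/2$ when $n\ge n_0$. QED.

From now on $y_0\in Y$ is a point with $\|y_0-y_*\|\le\rho$. We put $e=y_*-y_0$ and $P=\{y\in Y:\|y-y_0\|\le\rho\}$. This is a box containing $y_0$ and $y_*$.

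**Lemma 2.5** Let $X$ be an estimator of scale $\rho$ for $e$. Let $\psi$ map $P$ to a finite dimensional normed space, depend only on the coordinates in $S_i$, and be Lipschitz with constant $L$. For each $n>0$ there is a random vector $D=debias(\psi,n)$ with

$$E\,D=\psi(y_*),\qquad \big(E\|D-\psi(y_*)\|^2\big)^{1/2}\le ML\rho\,h(n).$$

It uses three values of $\psi$, and at most $3\Delta$ calls of $X$ with expected total budget at most $n$.

*Proof:* Put $m=n/(4\Delta T)$. For $\ell\ge0$ form the numbers $y_{0,j}+X(j,2^\ell m)$, $j\in S_i$, and project each onto the corresponding side of $P$. Call the result $a_\ell$. Projection does not increase the distance to $y_*$, so

$$\big(E\|\psi(a_\ell)-\psi(y_*)\|^2\big)^{1/2}\le\delta\,2^{-\alpha\ell},\qquad \delta=L\sqrt\Delta\,\rho\,h(m).\tag{2.2}$$

Draw $\ell\ge0$ with probability $\pi_\ell=(1-2^{-1-\omega})2^{-(1+\omega)\ell}$. Using three independent samples, set

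$$D=\psi(a_0)+\frac{\psi(a_{\ell+1})-\psi(a_\ell)}{\pi_\ell}.$$

By (2.2) the series for $E\,D$ converges absolutely, and it telescopes to $\psi(y_*)$. The second term of $D$ has mean square norm at most

$$\sum_\ell\frac{4\delta^2\,2^{-(1+2\omega)\ell}}{\pi_\ell}\le8\delta^2T .$$

Hence the root mean square of $\|D-\psi(y_*)\|$ is at most $\delta(1+\sqrt{8T})\le4\delta\sqrt T=ML\rho\,h(n)$. The expected budget is at most $\Delta m(1+3\sum_\ell\pi_\ell2^\ell)\le4\Delta mT=n$. QED.

It is $\omega>0$ which makes both of the last two series converge.

## 3. Implementation Strategy.

Let $(A_0,B_0)=\Phi'(y_0)$. Let $\zeta$ be any row, for example zero or an adjoint iterate from [5, Algorithm 3.1]. Its residual is

$$r_0=r+\zeta A_0-\zeta .$$

Using $J=AJ+B$ we obtain the exact identity

$$rJ=\zeta B_0+r_0J+\zeta W,\qquad W=(B-B_0)+(A-A_0)J.\tag{3.1}$$

The first term is the output of Christianson's algorithm. The other two make up its truncation error, and we estimate them without bias. We use three procedures: $val$ for the entries of $e$, $grad$ for the rows of $J$, and $cor$ for the rows of $W$.

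**Algorithm 3.1** Steps 1–3 define the procedures for $n\ge n_0$. Every use of $debias$ takes $X=val$.

*Step 1.* To compute $val(i,n)$, evaluate $\Phi_i$ at $y_0$ and let $g$ be row $i$ of $A_0$. Define the remainder $Q_i(y)=\Phi_i(y)-\Phi_i(y_0)-g(y-y_0)$. Return

$$\Phi_i(y_0)-y_{0,i}+split\big(g,val,(1-2\theta)n\big)+debias(Q_i,\theta n).$$

*Step 2.* To compute $grad(i,n)$, form $\Gamma=(\Gamma_y,\Gamma_u)=debias(\Phi_i',\theta n)$. Return

$$\Gamma_u+split\big(\Gamma_y,grad,(1-2\theta)n\big).$$

*Step 3.* To compute $cor(i,n)$, form $F=(F_y,F_u)=debias(\Phi_i',\theta n)-\Phi_i'(y_0)$. Return

$$F_u+split\big(F_y,grad,(1-2\theta)n\big).$$

*Step 4.* For $n<n_0$, define all three procedures by the rule of Lemma 2.4.

*Step 5.* Given a total budget $n$, output

$$\bar u=\zeta B_0+split(r_0,grad,n/2)+split(\zeta,cor,n/2).$$

The algorithm runs in reverse mode. The product of the multipliers along a chain of calls is passed down as an adjoint value, and each row $\Gamma_u$ or $F_u$ is added to $\bar u$ with this weight. Besides these additions there are $O(\Delta)$ arithmetic operations per evaluation, and one pass over the nonzero entries of $r_0$ and $\zeta$.

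Forming $r_0$ and $\zeta B_0$ takes one evaluation per nonzero entry of $\zeta$. This is the last reverse pass of [5, Algorithm 3.1], and we do not count it in $n$.

**Remark 3.2** Sparsity can be obtained by treating every node of the computational graph of $\Phi$ as a state variable. Suppose the graph has depth $d$, that its operations are unary or binary with Lipschitz derivatives, and that output nodes are not used as arguments. Suppose also that there are positive weights $w_v$ for which, on a box of node values,

$$\sum_{v'}|\partial v/\partial v'|\,w_{v'}\le w_v$$

at intermediate nodes, with $\tau w_{y_i}$ on the right at the output node for $y_i$. The sums are over the arguments other than parameters.

Multiply the weight of each intermediate node at depth $l$ by $\tau^{-l/d}$. Every node then contracts by $\tau^{1/d}$, so the enlarged system has $\Delta=2$, and an evaluation is one elementary operation. This hypothesis is stronger than $\|\Phi_y\|\le\tau$, because it takes no advantage of cancellation between paths.

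## 4. Error Estimates for Values and Gradients.

Throughout this section we assume

$$\epsilon:=M\theta^{-\alpha}C\rho\ \le\ \frac\tau2\,(1-\sqrt\lambda)\min(1,\sqrt{2\omega}).\tag{4.1}$$

This condition does not involve the accuracy sought.

**Lemma 4.1** Under (4.1), $val$ is an estimator of scale $\rho$ for $e$.

*Proof:* Suppose first that the recursive calls in Step 1 are answered by some estimator of scale $\rho$ for $e$. Let $n\ge n_0$. Since

$$e_i=\Phi_i(y_0)-y_{0,i}+ge+Q_i(y_*),$$

the result has mean $e_i$. The expected number of evaluations is at most

$$1+(1-2\theta)n+3+\theta n\le n.$$

By Definition 2.1(c), $Q_i$ is Lipschitz on $P$ with constant $C\rho$. Lemmas 2.3 and 2.5, with (2.1), bound the error by

$$\Delta^\omega\tau\lambda^{-1/2}\rho\,h(n)+MC\rho^2\theta^{-\alpha}h(n)=(\sqrt\lambda+\epsilon)\,\rho\,h(n)\le\rho\,h(n).$$

As $|e_i|\le\rho$, Lemma 2.4 covers the smaller budgets. Thus one level of recursion turns an estimator of scale $\rho$ into another.

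Now let $val_l$ be the procedure in which calls at recursion depth $l$ return the exact value $e_j$ at no cost. This is only a device for the proof. By induction each $val_l$ is an estimator of scale $\rho$.

The indices and budgets of the recursive calls do not depend on the values those calls return. With common random numbers, the call tree of $val_l$ is therefore the call tree of $val$ cut at depth $l$. By monotone convergence, $val(i,n)$ uses at most $n$ evaluations on average. Any call with children makes an evaluation and has at most $4\Delta$ children, so the tree is almost surely finite.

Hence $val_l(i,n)=val(i,n)$ for all large $l$, almost surely. Fatou's lemma gives the error bound. The variables $val_l(i,n)$ are bounded in mean square, hence uniformly integrable, so the mean also passes to the limit. QED.

**Lemma 4.2** Under (4.1), $grad$ is an estimator of scale $G$ for the rows of $J$, and $cor$ is an estimator of scale $c_1C\rho G$ for the rows of $W$. Here

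$$c_1=M\theta^{-\alpha}+\Delta^\omega\lambda^{-1/2}\Big(1+\frac{M\theta^{-\alpha}}{\sqrt{2\omega}}\Big).$$

*Proof:* Let $n\ge n_0$. By Lemmas 2.5 and 4.1, $\Gamma$ has mean $(A_i,B_i)$ and

$$\big(E\|\Gamma-(A_i,B_i)\|^2\big)^{1/2}\le\epsilon\,h(n)\le\frac{\epsilon}{\sqrt{2\omega}}\le\frac\tau2(1-\sqrt\lambda).\tag{4.2}$$

Also $\Gamma_y$ is supported in $S_i$.

Suppose the recursive calls in Step 2 are answered by some estimator of scale $G$ for $J$. Call the result $Z$. Its conditional mean given $\Gamma$ is $\Gamma_u+\Gamma_yJ$, so its mean is $B_i+A_iJ=J_i$. The expected number of evaluations is at most $3+(1-\theta)n\le n$. Write

$$Z-J_i=\big[(\Gamma_u-B_i)+(\Gamma_y-A_i)J\big]+\big[Z-\Gamma_u-\Gamma_yJ\big].$$

By (4.2) the first bracket contributes error at most $G\epsilon\,h(n)$. By Lemma 2.3, applied conditionally on $\Gamma$, the second contributes at most

$$\Delta^\omega\lambda^{-1/2}G\,h(n)\big(E\|\Gamma_y\|^2\big)^{1/2}\le\sqrt\lambda\Big(1+\frac{1-\sqrt\lambda}2\Big)G\,h(n)\le\frac{1+\sqrt\lambda}2\,G\,h(n).$$

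Since $\epsilon\le(1-\sqrt\lambda)/2$, the total is at most $G\,h(n)$. Lemma 2.4 covers $n<n_0$, because $\|J_i\|\le G$.

We remove the supposition as in Lemma 4.1. This time we cut only the recursion of $grad$, answering the cut calls with exact rows of $J$, and leave the calls of $val$ intact. The budgets of the recursive calls depend on $\Gamma$ but not on values returned by $grad$, so the same limiting argument applies.

For $cor$ with $n\ge n_0$, the mean is $W_i$ and the expected cost is at most $4+(1-\theta)n\le n$. By (4.2) and Definition 2.1(c),

$$\big(E\|F_y\|^2\big)^{1/2}\le C\rho+\epsilon/\sqrt{2\omega}.$$

The same decomposition bounds the error by

$$G\epsilon\,h(n)+\Delta^\omega\lambda^{-1/2}\big(C\rho+\epsilon/\sqrt{2\omega}\big)G\,h(n)=c_1C\rho G\,h(n).$$

Finally $\|W_i\|\le C\rho G$ and $c_1\ge1$, so Lemma 2.4 applies. QED.

**Theorem 4.3** Let $\Phi$ be a sparse constructor, let $1/2\le\alpha<\alpha_*$, and put $\gamma=1/(\alpha+1/2)$. There are positive constants $c,K$, depending only on $\tau,\Delta,\alpha$, with the following property.

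Let $y_0\in Y$ be given with $\|y_0-y_*\|\le\rho$ and $C\rho\le c$. Let $r,\zeta$ be rows, and let $r_0=r+\zeta A_0-\zeta$ and $\zeta B_0$ be given. Then for every $n>0$ we can compute, with at most $n$ evaluations on average, a random row $\bar u$ such that

$$E\,\bar u=r\,\nabla_u y_*$$

and whose error is at most

$$K\,G\,\big(|r_0|_\gamma+C\rho\,|\zeta|_\gamma\big)\,n^{-\alpha}.\tag{4.3}$$

For $\alpha=1/2$ and $\tau\ge1/2$, both $1/c$ and $K$ are bounded by a fixed polynomial in $\Delta$ and $1/(1-\tau)$.

*Proof:* For $\alpha>1/2$, choose $c$ so that $C\rho\le c$ is condition (4.1), and run Algorithm 3.1. By (3.1) and Lemmas 2.3 and 4.2, the output is unbiased, costs at most $n$ on average, and has error at most

$$G\,h(n/2)\big(|r_0|_\gamma+c_1C\rho|\zeta|_\gamma\big).$$

For $\alpha=1/2$, construct the three procedures with the exponent $\alpha'=1/2+1/(2\nu)$, and use $split_{1/2}$ in Step 5. The last assertion of Lemma 2.4 supplies the hypothesis of Lemma 2.3 with $a=1/2$, and (4.3) follows.

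If also $\tau\ge1/2$ then $1\le\nu\le H\log\Delta$. The constants belonging to $\alpha'$ then satisfy

$$\alpha'\le1,\qquad \lambda=\sqrt\tau,\qquad 1-\sqrt\lambda\ge\frac1{4H},\qquad \theta\ge\frac1{8H},\qquad \frac1\omega=2\nu,\qquad T\le4\nu.$$

Substituting these in $M$, $n_0$, $c_1$ and (4.1) gives the polynomial bounds. QED.

To compare with [5], take $\rho=H\|\Phi(y_0)-y_0\|$ and let $\zeta$ be an adjoint iterate, so that $\|\zeta\|\le H\|r\|$. In our notation the two truncation bounds of [5, Lemma 5.1] add up to

$$\kappa H\|r_0\|+GHC\rho\|r\|.$$

For $\alpha=1/2$, (4.3) is at most $K/\sqrt n$ times this expression, with $1+\kappa H$ in place of $\kappa H$. Unbiasedness holds whatever the value of $n$, and no second derivatives are used.

## 5. Setting the Number of Sweeps.

Start anywhere in $Y$, and follow each application of $\Phi$ by projection onto $Y$. After $m$ steps the distance to $y_*$ is at most $R\tau^m$.

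**Corollary 5.1** For a sparse constructor, an unbiased estimate of $r\,\nabla_u y_*$ with error at most $\xi\|r\|$ can be obtained from

$$\frac{\max\{0,\ \log(1/(\xi\sqrt q))\}}{\log(1/\tau)}+O(1)$$

sweeps in each direction, followed by at most $q$ evaluations on average. The implied constant depends only on $\tau,\Delta,\kappa$ and $CR$.

*Proof:* Let $y_0$ be the $m$-th forward iterate, with $CR\tau^m\le c$. Let $\zeta$ be the $m$-th adjoint iterate at $y_0$, started from zero. Then $r_0=rA_0^m$ and $\|\zeta\|\le H\|r\|$. Theorem 4.3 with $\alpha=1/2$ and $n=q$ gives error at most

$$KG(1+CRH)\,\tau^mq^{-1/2}\|r\|.$$

Now solve for $m$. QED.

In particular, a bounded number of sweeps suffices for every $\xi\ge q^{-1/2}$. We can also dispense with sweeps entirely.

**Corollary 5.2** Let $\Phi$ be a sparse constructor, with no starting point supplied. For $1/2\le\alpha<\alpha_*$, $\gamma=1/(\alpha+1/2)$ and $N>0$, there is an unbiased estimate of $r\,\nabla_u y_*$ which uses at most $N$ evaluations on average and has error at most

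$$K'\,G\,|r|_\gamma\Big(\frac{(1+CR)^\nu}{N}\Big)^{\alpha},\tag{5.1}$$

where $K'$ depends only on $\tau,\Delta,\alpha$.

If $r$ has at most $k$ nonzero entries and $N\ge3$, there is such an estimate with error at most

$$K''\,G\,\|r\|\,N^{-1/2}\min(1,k/N)^{1/\nu}(\log N)^b.\tag{5.2}$$

Here $K''$ depends only on $\tau,\Delta,CR$, and $b$ only on $\tau,\Delta$. The logarithm can be omitted when $k\ge N$.

*Proof:* Take $\zeta=0$. Let $y_0$ be the $m$-th forward iterate, where $m\ge0$ is least with $CR\tau^m\le c$. Then $\Delta^m\le\Delta(1+CR/c)^\nu$.

We compute components of $y_0$ only when they are needed. Unrolling the iteration gives any one of them in fewer than $\Delta^m$ evaluations. Each execution of Step 1 or Step 2 reads at most $\Delta+1$ such components and makes at least one evaluation. So budget $n$ in Theorem 4.3 costs at most $2\Delta^2(1+CR/c)^\nu n$ evaluations on average. This proves (5.1).

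If $k\ge N$ or $\log N<2\nu$, then (5.2) follows from the case $\alpha=1/2$. Otherwise take $\alpha=\alpha_*-1/\log N$. Then $\omega\in[1/(2\nu),1/\nu]$ and $\lambda=\Delta^{-1/\log N}$. Thus $1-\sqrt\lambda$ and $\theta$ are at least constant multiples of $1/\log N$, while $T$ and $M$ stay bounded. Hence $1/c$, $K$ and $K'$ are bounded by constant multiples of fixed powers of $\log N$. Finally, by Lemma 2.3,

$$|r|_\gamma N^{-\alpha}\le\|r\|N^{-1/2}(k/N)^\omega\le3\,\|r\|N^{-1/2}(k/N)^{1/\nu}.$$

QED.

For a single output $r\,y_*=y_{*,i}$, the cost of error $\xi$ is therefore $\xi^{-2\nu/(\nu+2)}$ up to logarithmic factors. The exponent is less than two for every $\tau$ and $\Delta$.

## 6. Lower Bounds.

We now show that the rate (5.2) cannot be improved by a power of $N$. The algorithms considered may be biased, may know all the sets $S_i$, and may evaluate components at any arguments. The gap of $N^{1/2}$ between randomized and deterministic methods has the same origin as in Bakhvalov's results on quadrature [2].

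**Theorem 6.1** Fix $\tau,\Delta,\kappa$, an integer $k\ge1$, and $N\ge1$. There are a row $r$, with $\|r\|=1$ and at most $k$ nonzero entries, and a finite family of linear sparse constructors, with $p=1$ and $y_*=0$, for which the following hold.

(i) Any randomized algorithm using at most $N$ evaluations on average on each member has, on some member, error at least

$$\frac{\kappa\tau^2}{2\sqrt\Delta}\,N^{-1/2}\min(1,k/N)^{1/\nu}.$$

(ii) Any deterministic algorithm using at most $N$ evaluations has, on some member, error at least

$$\frac{\kappa\tau^2}2\min(1,k/N)^{1/\nu}.$$

*Proof:* Put $k'=\min(k,\lceil2N\rceil)$, and let $d\ge0$ be least with $\Lambda:=k'\Delta^d\ge2N$. Then $\Lambda\le2\Delta N$. Since $\Delta^{-1/\nu}=\tau$ and $\Delta\ge2$,

$$\tau^d=(k'/\Lambda)^{1/\nu}\ge\tau^2\min(1,k/N)^{1/\nu}.$$

Take $k'$ complete $\Delta$-ary trees of depth $d$, with one state variable at each node. At an internal node, let $\Phi_i$ be $\tau$ times the average of the children. At a leaf $l$, let $\Phi_l=\kappa x_lu$ with $x_l=\pm1$. Take $u=0$, and let $r$ be uniform on the roots. Then

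$$rJ=\kappa\tau^d\Lambda^{-1}\sum_lx_l .$$

Only an evaluation at leaf $l$ reveals anything about $x_l$.

For (i), choose the signs independently and uniformly. Given everything the algorithm has seen, the unread signs are still independent and uniform. Their expected number is at least $\Lambda-N\ge\Lambda/2$. The mean square error, averaged over the family, is therefore at least

$$\frac{\kappa^2\tau^{2d}}{2\Lambda}\ge\frac{\kappa^2\tau^{2d}}{4\Delta N}.$$

For (ii), answer every evaluation at a leaf with $x_l=1$. At least $\Lambda/2$ leaves remain unread. Making these all positive or all negative gives two gradients at least $\kappa\tau^d$ apart. QED.

Part (ii) applies to [5, Algorithm 3.1], however its sweeps are pruned.

The factor $(1+CR)^\nu$ in (5.1) is large when $\tau$ is close to one. The next example shows that it cannot be avoided when no starting point is supplied. It uses the hidden leaf argument familiar from [15].

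**Example 6.2** Let $C\ge C_0:=H\log\Delta+2$, and let $d\ge0$ be the largest integer with $\tau^d\ge C_0/C$. Then $\Delta^d\ge\Delta^{-1}(C/C_0)^\nu$. Define

$$f(x_1,\dots,x_m)=\frac\tau C\log\Big(\frac1m\sum_j\exp(Cx_j)\Big).$$

The gradient of $f$ has norm $\tau$. Its second derivative is $\tau C$ times a covariance form, so the gradient is Lipschitz with constant at most $C$.

Apply $f$ at each internal node of a complete $\Delta$-ary tree of depth $d$. The leaves are constants, all zero except possibly one marked leaf equal to one. Add an output variable $f(y_{root},u)$, and take $u=0$. This is a sparse constructor with $Y=[0,1]^q$ and $\kappa=\tau$. The derivative of the output with respect to $u$ is

$$\frac{\tau}{1+\exp(Cy_{root})}.$$

With no marked leaf this equals $\tau/2$. With a marked leaf, use $f(x)\ge\tau(\max_jx_j-C^{-1}\log\Delta)$ along the path to the root. This gives $y_{root}\ge\tau^d-C^{-1}H\log\Delta\ge2/C$, so the derivative is less than $\tau/8$.

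Suppose an algorithm always has error at most $\tau/16$. By Chebyshev's inequality, its output exceeds $5\tau/16$ with probability at least $8/9$ on the unmarked tree, and at most $1/9$ on each marked tree. The runs on the unmarked tree and on the tree marked at $l$ agree until $l$ is read. So on the unmarked tree each leaf is read with probability at least $7/9$. The expected cost is therefore at least

$$\frac7{9\Delta}\,(C/C_0)^\nu .$$

At fixed accuracy this matches the power of $C$ given by (5.1). QED.

## 7. Conclusion.

For sparse constructors which are attractive in a weighted maximum norm and have a Lipschitz derivative, both truncation errors of reverse accumulation can be removed in expectation. The expected number of component evaluations depends on neither the number of parameters nor the number of state variables. The method can be appended to Christianson's algorithm, where it reduces the error estimate by a factor of order $\sqrt n$, or run with no full sweeps at all. In the second form it attains, for nonlinear maps and up to logarithmic factors, the best rate possible even for linear ones.

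The results have limits. They do not cover contraction in other norms. The error is a mean square bound in each direction, or in the Euclidean norm, and converting it to the row norm of [5] can cost a factor $\sqrt p$. The sampling error falls only polynomially, so for accuracies well below $q^{-1/2}$ one should first make the sweeps prescribed by Corollary 5.1. We have not optimized the constants, analysed rounding error, or determined the exact power of the logarithm in (5.2).
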